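# Private Online Learning without Tree Aggregation: A Short Proof of the Smith–Thakurta Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta showed that an $\epsilon$-differentially private online learner can achieve expected regret $O(p\log^{2.5}T/\epsilon)$ on Lipschitz, strongly convex costs in $\mathbb R^p$, even against an adaptive adversary. Their proof combines tree-based aggregation with a stability analysis of follow the approximate leader. We give a self-contained proof that uses neither. The learner is noisy gradient descent on disjoint blocks of rounds. Privacy follows from one density ratio, and the regret bound from a telescoping sum and a completed square.

The shorter proof gives the stronger bound $O((1+p/\epsilon)\log T)$. With bandit feedback it gives regret $\tilde O(T^{2/3})$ against adaptive adversaries. We also give a short proof of the original bound for the original algorithm.

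## 1 Introduction

This paper asks how much machinery is needed for private online learning with polylogarithmic regret. The main theorem of Smith and Thakurta [ST13] obtains such regret by privately tracking every prefix sum of the gradients. We show that accurate prefix sums are unnecessary.

**Online (Convex) Learning:** Let $\mathcal C\subseteq\mathbb R^p$ be nonempty, closed and convex, and let $\Pi_{\mathcal C}$ be the projection onto it. All norms are Euclidean. In round $t$ the learner outputs $w_t\in\mathcal C$ and then receives a cost $f_t$. Its performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{u\in\mathcal C}\sum_{t=1}^T f_t(u).$$

An *oblivious* adversary fixes the costs in advance. An *adaptive* adversary chooses $f_t$ after seeing $w_1,\dots,w_t$. By conditioning on its coins, we may take the adversary to be deterministic.

The costs are $L$-Lipschitz and $H$-strongly convex. Thus, for a fixed choice of subgradients $\nabla f$ and all $w,u\in\mathcal C$,

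$$\|\nabla f(w)\|\le L,\qquad f(w)-f(u)\le\langle\nabla f(w),w-u\rangle-\tfrac H2\|w-u\|^2. \tag{1}$$

**Differential Privacy, and the Challenge of Adaptivity:** Two cost sequences are *neighbors* if they differ in one round.

**Definition 1** (Differential privacy [DMNS06, DNPR10]). *A learner $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(F)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(F')\in\mathcal O]$ for all neighbors $F,F'$ and all events $\mathcal O\subseteq\mathcal C^T$.*

A private learner must be randomized. Against an adaptive adversary, the best point $u$ in hindsight then depends on the learner's noise. Its inner product with the noise need not have mean zero, so the usual analysis of stochastic gradient descent does not bound the expected regret.

**Previous Approaches:** Jain, Kothari and Thakurta [JKT12] obtained regret $\tilde O(\sqrt T)$ for strongly convex costs under approximate privacy. Smith and Thakurta [ST13, Theorems 3 and 4] gave an $\epsilon$-differentially private learner, Private Follow The Approximate Leader (PFTAL), with

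$$\mathbb E[\mathrm{Regret}(T)]=O\!\left(\frac{(L+H\|\mathcal C\|)^2}{H}\Big(\log T+\frac{p\log^{2.5}T}{\epsilon}\Big)\right) \tag{2}$$

against adaptive adversaries, where $\|\mathcal C\|$ is the diameter of $\mathcal C$. The nonprivate term $\log T$ appears in their proof but not in their statement. It matters only when $\epsilon>p\log^{1.5}T$, and it is unavoidable even without privacy.

Their proof needs the tree protocol of [DNPR10, CSS10], adaptive composition over the levels of the tree, a be-the-leader induction, and two stability estimates for constrained minimizers. Later analyses for linear costs [AS17] and general convex costs [KMS+21] simplify the learner, but they keep the tree and give regret of order $\sqrt T$. The tree is now known to be asymptotically optimal for private counting [HL26].

Our ingredients come from other work:

- Mini-batch gradient descent with the noise we use appears in [SCS13].
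- The closest online result is that of Asi, Raman and Talwar [ART25], who add independent noise to blocks of $\lceil1/\epsilon\rceil$ rounds. Their regret bounds are for multi-armed bandits with oblivious adversaries.
- The telescoping sum is that of [HAK07].
- Doubling the step size, to leave curvature that absorbs noise, is a known device. Ye [Ye26] uses it for nonprivate bandits, and reaches the hindsight comparator through concentration and a covering argument.
- Our noise term is an offset process in the sense of [RS14]. Controlling such a supremum through an auxiliary predictable sequence follows [NJLS09, RS17].

**Our Results:** We prove the guarantee (2) under the same hypotheses, with pure privacy, adaptive adversaries and the minimum inside the expectation. The whole proof is in Section 2.1. It uses none of the components of the original proof listed above, and no concentration inequality or covering. It also removes a factor $\log^{1.5}T$ from the privacy term. To our knowledge, this argument and the improved bound have not appeared before.

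| Setting (strongly convex costs) | [ST13] | This paper |
|---|---|---|
| Full information, adaptive | $O(p\log^{2.5}T/\epsilon)$ | $O(p\log T/\epsilon)$ |
| Bandit, oblivious | $\tilde O(pT^{2/3}/\epsilon)$ | $\tilde O(pT^{2/3}/\epsilon)$ |
| Bandit, adaptive | $\tilde O(pT^{3/4}/\epsilon)$ | $\tilde O(pT^{2/3}/\epsilon)$ |

Table 1: Expected regret for $\epsilon\le1$. Parameters other than $p,T,\epsilon$ are treated as constants, and $\tilde O$ hides powers of $\log T$.

Much of the simplification comes from changing the learner. For readers who want (2) for PFTAL itself, Appendix A gives a separate short proof.

## 2 Private Online Learning: Full-information Setting

### 2.1 Private Block Gradient Descent with Strongly Convex Costs

---

**Algorithm 1** Private Block Gradient Descent

**Input:** Costs $f_1,f_2,\dots$ (online), parameters $H,L,\epsilon$, and the set $\mathcal C$.

1. Set $k=\lceil4p/\epsilon\rceil$ and $\mu=kH/2$. Fix any $x_1\in\mathcal C$.
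2. For $j=1,2,\dots$, until the rounds run out:
   - In each round $t$ of the block $I_j=\{(j-1)k+1,\dots,jk\}$, **output** $w_t=x_j$ and record $g_t=\nabla f_t(x_j)$.
   - After the block, draw a fresh $b_j\in\mathbb R^p$ with density $\rho(b)\propto e^{-\epsilon\|b\|/(2L)}$.
   - Set $\;y_j=\sum_{t\in I_j}g_t+b_j\;$ and $\;x_{j+1}=\Pi_{\mathcal C}\big(x_j-\frac{y_j}{\mu j}\big)$.

---

The block length makes the noise comparable to the largest possible block gradient, $kL$. Indeed, $b_j$ has mean zero by symmetry, and $\|b_j\|$ has the Gamma density proportional to $s^{p-1}e^{-\epsilon s/(2L)}$. Hence

$$\sigma^2:=\mathbb E\|b_j\|^2=p(p+1)\Big(\frac{2L}{\epsilon}\Big)^2\le\frac{8p^2L^2}{\epsilon^2}\le\frac{k^2L^2}{2}. \tag{3}$$

The total cost of a block is $2\mu$-strongly convex, but the step size is the one suited to $\mu$-strongly convex costs. The unused half of the curvature will pay for adaptivity.

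**Note on space complexity:** The algorithm stores a constant number of vectors and does not need to know $T$.

#### 2.1.1 Privacy and Utility Guarantees for Algorithm 1

Let $n=\lfloor T/k\rfloor$ be the number of complete blocks.

**Theorem 2** (Privacy guarantee). *For every $\epsilon>0$, the outputs of Algorithm 1 satisfy $\epsilon$-differential privacy.*

*Proof.* The outputs are a fixed function of $(y_1,\dots,y_n)$, whose joint density is

$$\prod_{j=1}^n\rho\Big(y_j-\sum_{t\in I_j}\nabla f_t(x_j)\Big).$$

Here each $x_j$ is a function of $y_1,\dots,y_{j-1}$ alone. At a fixed point $(y_1,\dots,y_n)$, replacing one cost therefore changes at most one factor. The argument of that factor moves by at most $2L$, so the density changes by a factor of at most $e^\epsilon$. $\square$

The proof also applies when the other costs are chosen adaptively, since fixing the $y_j$ fixes everything the adversary sees.

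**Theorem 3** (Regret guarantee). *Suppose an adaptive adversary chooses $L$-Lipschitz, $H$-strongly convex costs. For all $\epsilon>0$ and $T\ge1$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{3kL^2}{H}(1+\ln T),\qquad k=\lceil4p/\epsilon\rceil .$$

*In particular, it satisfies (2).*

*Proof.* We split the regret of each complete block into a descent term and a noise term, and give each half of the curvature. Sum (1) over $I_j$ and substitute $\sum_{t\in I_j}g_t=y_j-b_j$. For every $u\in\mathcal C$,

$$\sum_{t\in I_j}\big(f_t(x_j)-f_t(u)\big)\le
\underbrace{\langle y_j,x_j-u\rangle-\tfrac\mu2\|x_j-u\|^2}_{A_j(u)}
+\underbrace{\langle b_j,u-x_j\rangle-\tfrac\mu2\|x_j-u\|^2}_{N_j(u)}. \tag{4}$$

*The descent terms.* Projection onto $\mathcal C$ does not increase the distance to $u$, so $\|x_{j+1}-u\|^2\le\|x_j-u-y_j/(\mu j)\|^2$. Expanding and multiplying by $\mu j/2$ gives

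$$A_j(u)\le\frac{\mu(j-1)}2\|x_j-u\|^2-\frac{\mu j}2\|x_{j+1}-u\|^2+\frac{\|y_j\|^2}{2\mu j}.$$

The distances telescope, so in every run

$$\sup_{u\in\mathcal C}\sum_{j=1}^nA_j(u)\le\sum_{j=1}^n\frac{\|y_j\|^2}{2\mu j}. \tag{5}$$

*The noise terms.* Let $M_j=\max_{u\in\mathbb R^p}\sum_{i\le j}N_i(u)$, with $M_0=0$. The function

$$Q_j(u)=\sum_{i<j}N_i(u)-\tfrac\mu2\|x_j-u\|^2$$

is a quadratic with Hessian $-\mu jI$, and it never exceeds $M_{j-1}$. Writing $c_j$ for its maximizer, we get $Q_j(u)\le M_{j-1}-\frac{\mu j}2\|u-c_j\|^2$. Add $\langle b_j,u-x_j\rangle$ to both sides and maximize over $u$ by completing the square:

$$M_j\le M_{j-1}+\langle b_j,c_j-x_j\rangle+\frac{\|b_j\|^2}{2\mu j}.$$

Both $x_j$ and $c_j=\frac1j\big(\sum_{i\le j}x_i+\sum_{i<j}b_i/\mu\big)$ are square integrable and are determined before block $j$ begins. Given that history, $b_j$ has mean zero, and hence so does the inner product. Therefore

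$$\mathbb E M_n\le\sum_{j=1}^n\frac{\mathbb E\|b_j\|^2}{2\mu j}. \tag{6}$$

*Adding up.* Fewer than $k$ rounds lie outside the complete blocks. By (1), each contributes at most $\max_{d\ge0}(Ld-Hd^2/2)=L^2/(2H)$ against any $u$. Combining this with (4), (5) and (6),

$$\mathbb E[\mathrm{Regret}(T)]\le\sum_{j=1}^n\frac{\mathbb E\|y_j\|^2+\mathbb E\|b_j\|^2}{kHj}+\frac{kL^2}{2H}. \tag{7}$$

Since $b_j$ is centered and drawn after the gradients of its block, $\mathbb E\|y_j\|^2\le k^2L^2+\sigma^2$. By (3), each numerator in the sum is at most $2k^2L^2$. The theorem follows from $\sum_{j\le n}1/j\le1+\ln T$. $\square$

**Results for Lipschitz Convex Costs:** As in [ST13], regularization removes the need for strong convexity. Suppose $\mathcal C$ has finite diameter $D>0$, and put $\kappa=k(1+\ln T)$ and $H=(L/D)\sqrt{\kappa/T}$. If $\kappa\le T$, run Algorithm 1 on the $2L$-Lipschitz costs $f_t(w)+\frac H2\|w-x_1\|^2$. The expected regret on the $f_t$ is at most

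$$\frac{12\kappa L^2}{H}+\frac{HD^2T}{2}\le13\,LD\sqrt{\kappa T}.$$

If $\kappa>T$, a constant output already meets this bound.

## 3 Private Online Learning: Bandit Setting

The learner now observes only $f_t(w_t)$. Following [ST13], assume that $|f_t|\le B$ on $\mathcal C$ and that $r\mathbb B\subseteq\mathcal C\subseteq R\mathbb B$, where $\mathbb B$ is the unit ball. An adaptive adversary may use all earlier outputs, but it chooses $f_t$ before the learner draws its random direction for round $t$. The bandit analysis of [ST13] relies on this order too.

**One-point Gradient Estimates [FKM05]:** Let $s$ be uniform on the unit sphere and $v$ uniform in $\mathbb B$. If $f$ is Lipschitz on $x+\beta\mathbb B$, the divergence theorem gives

$$\mathbb E_s\Big[\frac p\beta f(x+\beta s)\,s\Big]=\mathbb E_v\big[\nabla f(x+\beta v)\big]. \tag{8}$$

### 3.1 Private Block Gradient Descent (Bandit version)

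Fix $0<\beta<r$. Run Algorithm 1 on $\mathcal C'=(1-\beta/r)\mathcal C$, with $\Lambda=pB/\beta$ in place of $L$. In round $t\in I_j$, draw a fresh uniform unit vector $s_t$, output $w_t=x_j+\beta s_t$, and record $g_t=\frac p\beta f_t(w_t)s_t$. The outputs are feasible because $\mathcal C'+\beta\mathbb B\subseteq\mathcal C$ by convexity.

**Theorem 4** (Privacy guarantee). *The outputs of the bandit version satisfy $\epsilon$-differential privacy.*

*Proof.* Condition on the directions $s_t$. Since $\|g_t\|\le\Lambda$, the proof of Theorem 2 applies. $\square$

**Theorem 5** (Regret guarantee). *For $L$-Lipschitz, $H$-strongly convex costs and an adaptive adversary, the bandit version satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{4kp^2B^2}{\beta^2H}(1+\ln T)+\Big(2+\frac Rr\Big)\beta LT .$$

For $T>(p/r)^3$, the choice $\beta=pT^{-1/3}$ gives the rates in Table 1. The proof, in Appendix B, counts the estimation error as additional noise in (7).

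## 4 Open Questions

Theorem 3 has the optimal dependence on $T$ for fixed $p$ and $\epsilon$, but it multiplies $\log T$ by $p/\epsilon$. Can an adaptive adversary force this product, or can the two costs be made additive? Also, our blocks all have the same length. Can a private, data-dependent schedule do better on benign sequences while keeping the analysis as short?

## A Privacy and Utility Guarantees for the Original Algorithm (PFTAL)

Section 2 does not use this appendix. Here the tree is part of the algorithm, but one comparison of projections replaces both stability estimates of [ST13]. The argument combines the proximal observation in [McM17] with the idea, from optimistic online learning [RS13], of treating the available sum as a guess for the next one.

Let $m=\lceil\log_2T\rceil+1$, $g_t=\nabla f_t(w_t)$ and $v_t=\sum_{s\le t}g_s$. For each dyadic interval $I\subseteq[1,T]$, PFTAL forms $y_I=\sum_{s\in I}g_s+b_I$, where the $b_I$ are independent with density proportional to $e^{-\epsilon\|b\|/(2Lm)}$. (The pseudocode of [ST13] calibrates to $L$. Replacing a gradient can move a sum by $2L$, and this correction affects only constants.)

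Let $\hat v_t$ be the sum of the $y_I$ over the at most $m$ intervals in the binary decomposition of $[1,t]$, with $\hat v_0=0$. Starting from a fixed $w_1\in\mathcal C$, the algorithm outputs

$$w_t\in\arg\min_{w\in\mathcal C}\ \langle\hat v_{t-1},w\rangle+\frac H2\sum_{s<t}\|w-w_s\|^2. \tag{9}$$

**Theorem 6.** *PFTAL is $\epsilon$-differentially private, and against adaptive adversaries*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{L^2}{H}\Big(1+\frac{3p\,m^{3/2}}{\epsilon}\Big)(1+\ln T).$$

*Proof.* List the $y_I$ by right endpoint. The points $w_s$ with $s\in I$ are functions of earlier entries, so the joint density factors as in Theorem 2. One cost enters at most $m$ factors, and replacing it changes each by a ratio of at most $e^{\epsilon/m}$. This proves privacy.

For the regret, let $q_t(u)=\langle g_t,w_t-u\rangle-\frac H2\|w_t-u\|^2$. Let $\Phi_t$ be the maximum of $\sum_{s\le t}q_s$ over $\mathcal C$, attained at $u_t$, and let $\Phi_0=0$. By (1), $\mathrm{Regret}(T)\le\Phi_T$. Also

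$$\Phi_t-\Phi_{t-1}\le q_t(u_t)\le L\|w_t-u_t\|.$$

The point $w_t$ remains a minimizer in (9) if we add the term $\frac H2\|w-w_t\|^2$. With $\bar w_t=\frac1t\sum_{s\le t}w_s$, completing the square therefore gives

$$w_t=\Pi_{\mathcal C}\Big(\bar w_t-\frac{\hat v_{t-1}}{Ht}\Big),\qquad u_t=\Pi_{\mathcal C}\Big(\bar w_t-\frac{v_t}{Ht}\Big).$$

Projection is 1-Lipschitz, so in every run

$$\mathrm{Regret}(T)\le\frac LH\sum_{t=1}^T\frac{\|v_t-\hat v_{t-1}\|}{t}.$$

Finally, $v_t-\hat v_{t-1}$ equals $g_t$ minus a sum of at most $m$ independent centered vectors, each with second moment $m^2\sigma^2$. By (3), its expected norm is at most $L+m^{3/2}\sigma\le L(1+3pm^{3/2}/\epsilon)$. Summing over $t$ completes the proof. $\square$

## B Regret Guarantee for the Bandit Version

*Proof of Theorem 5.* For $x\in\mathcal C'$ put $\hat f_t(x)=\mathbb E_vf_t(x+\beta v)$, and for $t\in I_j$ put $\gamma_t=\mathbb E_v\nabla f_t(x_j+\beta v)$. By (8), $\gamma_t$ is the mean of $g_t$ given the history just before $s_t$ is drawn. In particular $\|\gamma_t\|\le\Lambda$. Averaging (1) over the pairs $(x_j+\beta v,\,u+\beta v)$ gives

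$$\hat f_t(x_j)-\hat f_t(u)\le\langle\gamma_t,x_j-u\rangle-\tfrac H2\|x_j-u\|^2\qquad(u\in\mathcal C').$$

Write $y_j=\sum_{t\in I_j}\gamma_t+\xi_j$, where $\xi_j=\sum_{t\in I_j}(g_t-\gamma_t)+b_j$. The summands of $\xi_j$ are martingale differences, so they are orthogonal, and $\xi_j$ has mean zero given the history before block $j$. Moreover,

$$\mathbb E\|\xi_j\|^2\le k\Lambda^2+\sigma^2,\qquad\mathbb E\|y_j\|^2\le k^2\Lambda^2+\sigma^2,\qquad\sigma^2\le\tfrac12k^2\Lambda^2.$$

The derivation of (7) required only that the noise be square integrable and conditionally centered. It therefore applies with $\hat f_t,\gamma_t,\xi_j,\Lambda,\mathcal C'$ in place of $f_t,g_t,b_j,L,\mathcal C$. The expected regret of the points $x_j$ on the costs $\hat f_t$ over $\mathcal C'$ is thus at most

$$\frac{3k\Lambda^2}{H}(1+\ln T)+\frac{k\Lambda^2}{2H}\le\frac{4k\Lambda^2}{H}(1+\ln T).$$

It remains to return to the true costs. The Lipschitz property and Jensen's inequality give $f_t(w_t)\le f_t(x_j)+\beta L\le\hat f_t(x_j)+\beta L$. For $u\in\mathcal C$, the point $u'=(1-\beta/r)u$ lies in $\mathcal C'$ and satisfies $\hat f_t(u')\le f_t(u)+(1+R/r)\beta L$. The true regret therefore exceeds the smoothed regret by at most $(2+R/r)\beta LT$. Substituting $\Lambda=pB/\beta$ proves the theorem. $\square$
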